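# The ghost sampler short-circuits the safe region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ghost sampler of Moriarty, Vogrinc and Zocca draws power disturbances conditioned to lie outside a safe region, by letting a random walk pass through that region for free. We ask how it compares with the same walk when there is no conditioning at all. For small steps, conditioning costs nothing. The spectral gap is asymptotically at least the unconditioned one, uniformly over all Borel safe regions in a given ball, for every bounded, continuous and positive disturbance density. We also identify the scaling limit for every compact safe region: it is the Langevin diffusion with the region short-circuited. For Gaussian disturbances and a convex safe region with violation probability $p$, the gap of this limit grows like $\frac12\log(1/p)$. The proofs use the X-ray transform of vector fields in place of any regularity of the region.

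## I. INTRODUCTION

Protection relays disconnect a generator whose rate of change of frequency (RoCoF) is too large, so operators need to know what a typical dangerous disturbance looks like. Moriarty, Vogrinc and Zocca [MVZ18] treat this as a sampling problem. The disturbances have a joint density $\pi$, the harmless ones form a safe region $K$, and one samples from $\pi$ conditioned on $K^c$, an event of small probability $p$. Their *ghost sampler* is random walk Metropolis (RWM) with one change: distance travelled inside $K$ does not count towards the step length.

The ghost sampler satisfies a law of large numbers [MVZ18]. The related skipping sampler is known to perform at least as well as RWM on the same conditioned target [MVZ21]. This is a weak benchmark, because removing $K$ can split the target into well-separated modes. For the same reason, general bounds based on isoperimetry of the target [ALPW24, LT26, VW26] do not capture the benefit of crossing $K$.

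In this paper we use a harder benchmark. *Is the ghost sampler as fast as RWM for the unconditioned density $\pi$?* We show that it is, as the step size $\sigma$ tends to zero. No convexity or smoothness of $K$ is assumed, and $\pi$ need not be log-concave or light-tailed. For estimating conditional means, one ghost step is asymptotically worth at least $1/p$ unconditioned steps. The explanation is electrical: the ghost sampler treats $K$ as a perfect conductor, and shorting part of a network can only increase its conductance.

The closest earlier result comes from transport theory. Bardos, Bernard, Golse and Sentis [BBGS15] showed that optically thin inclusions acquire infinite diffusivity in the diffusion limit of the linear Boltzmann equation. The mechanism is the same as here, but their inclusions are fixed and regular. Our regions are arbitrary and, in the comparison theorems, may vary with $\sigma$. Shorted diffusions are known as *processes with darning* [CF12], and have been approximated by adding fast jumps or large conductances [CP18]. When $K=\emptyset$, our convergence of energies is of the type introduced in [BBM01]. We borrow velocity averaging from [GLPS88], and the Fourier description of the kernel of the X-ray transform from vector tomography [Sha94].

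## II. MODEL DESCRIPTION

Let $n\ge2$, and let $\pi$ be a bounded, continuous, strictly positive probability density on $\mathbb R^n$. Write $B_r$ for the open ball of radius $r$ about the origin.

The step density $q$ is symmetric with identity covariance. It is either standard Gaussian, or bounded with bounded support and bounded away from zero near the origin. Fix $\delta\in(0,1]$ with $\inf_{B_\delta}q>0$, and put $d\mu=q(z)\,dx\,dz$.

A *safe region* is any Borel set $K\subset B_R$, where $R$ is fixed. We write $A=K^c$ and $p=\pi(A)$. The nodal safe regions of [MVZ18] lie in the box $\{|u_j|\le M_jr_{\max}\text{ for all }j\}$, where $M_j$ are the inertias and $r_{\max}$ is the RoCoF threshold. One value of $R$ therefore covers all network topologies, susceptances, dampings and time horizons.

For $x\in\mathbb R^n$, $z\ne0$ and $s,t\in\mathbb R$, define
$$
l(t)=\int_0^t\mathbf 1_A(x+uz)\,du,\qquad \tau(s)=\inf\{t:l(t)>s\},\qquad \Phi^z_sx=x+\tau(s)z .
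$$
The map $\tau$ carries Lebesgue measure on $\mathbb R$ to Lebesgue measure on $\{t:x+tz\in A\}$, and
$$
\Phi^z_s(x+tz)=x+\tau(l(t)+s)z. \tag{1}
$$
Thus, on each line, $\Phi^z_s$ is translation by $s$ in the coordinate $l$. Up to null sets, $(\Phi^z_s)_{s\in\mathbb R}$ is a group of measure-preserving maps of $A$, and $\Phi^{az}_s=\Phi^z_{as}$.

For $s\ge0$, the segment from $x$ to $\Phi_s^zx$ has length $s|z|$ outside $K$. Hence
$$
|\chi(\Phi^z_sx)-\chi(x)|\le s|z|\operatorname{Lip}(\chi)\quad\text{whenever $\chi$ is constant on }B_R. \tag{2}
$$
This applies in particular to $\chi(x)=\max(|x|,R)$.

From $x\in A$, the ghost sampler draws $Z\sim q$ and proposes $y=\Phi^Z_\sigma x$, which has the ghost density of [MVZ18]. It accepts with probability $\min(1,\pi(y)/\pi(x))$. The involution $(x,z)\mapsto(\Phi^z_\sigma x,-z)$ preserves $\mu$ on $A\times\mathbb R^n$, so the resulting kernel $P_{\sigma,K}$ is reversible for $\pi\mathbf 1_A/p$. The kernel $P_{\sigma,\emptyset}$ is ordinary RWM for $\pi$.

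For $f\in L^2(A,\pi)$ put
$$
Df(x,z)=\mathbf 1_A(x)\frac{f(\Phi^z_\sigma x)-f(x)}{\sigma},\qquad w(x,z)=\min\{\pi(x),\pi(\Phi^z_\sigma x)\}.
$$
The rescaled energy and the unnormalised variance are
$$
\mathcal E_{\sigma,K}(f)=\int(Df)^2w\,d\mu=\frac2{\sigma^2}\int_Af\,(I-P_{\sigma,K})f\,\pi,\qquad 
\mathcal V_K(f)=\min_{c\in\mathbb R}\int_A(f-c)^2\pi .
$$
The spectral gap is
$$
\gamma(\sigma,K)=\frac{\sigma^2}2\inf_{\mathcal V_K(f)>0}\frac{\mathcal E_{\sigma,K}(f)}{\mathcal V_K(f)}.
$$

The analysis proceeds in two stages:

1. show that functions of bounded energy are close to Sobolev functions on all of $\mathbb R^n$;
2. use those Sobolev functions to compare the chains.

Section III carries out the first stage and Section IV the second. Section V treats Gaussian disturbances. All proofs are in the Appendix.

## III. FROM LINES TO THE WHOLE SPACE

For small $\sigma$, bounded energy forces $f$ to take nearly equal values at the two ends of a typical chord of $K$. For each direction $z$, this suggests extending $f$ to a function $F_z$ that is constant along such chords. The difficulty is that the extension might depend on $z$. Our first lemma rules this out, whatever the shape of the region.

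**Lemma 1.** *Let $E\subset\mathbb R^n$ be measurable with bounded complement, let $f:E\to\mathbb R$ be measurable, and let $S\subset\mathbb R^n\setminus\{0\}$ have positive Lebesgue measure. Suppose that for each $z\in S$ there is $F_z\in L^2_{\rm loc}(\mathbb R^n)$, with distributional derivative $z\cdot\nabla F_z\in L^2_{\rm loc}$, such that*
$$
F_z=f\ \text{ a.e. on }E,\qquad z\cdot\nabla F_z=0\ \text{ a.e. on }E^c.
$$
*Then all the $F_z$ agree a.e. with a single $F\in H^1_{\rm loc}(\mathbb R^n)$, and $\nabla F=0$ a.e. on $E^c$.*

To apply this to the sampler we need estimates that do not depend on $K$. Let $f_W$ denote the Lebesgue mean of $f$ over the shell $W=B_{R+2}\setminus B_{R+1}$.

**Lemma 2.** *For each $r$ there is $C$ such that, for all $\sigma\le1$, all safe regions $K$ and all $f\in L^2(A,\pi)$,*
$$
\int_{A\cap B_r}(f-f_W)^2\,dx\le C\,\mathcal E_{\sigma,K}(f).
$$

In the next lemma the safe region may change with the step size. A subscript $k$ refers to the pair $(\sigma_k,K_k)$.

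**Lemma 3.** *Let $\sigma_k\to0$, let $K_k$ be safe regions, and let $f_k\in L^2(A_k,\pi)$. Suppose that $\mathcal E_k(f_k)$ and $(f_k)_W$ are bounded. Then there is $F\in H^1_{\rm loc}(\mathbb R^n)$ such that, along a subsequence:*

*(a) $\mathbf 1_{A_k}(f_k-F)\to0$ in $L^2_{\rm loc}(\mathbb R^n)$;*

*(b) $\nabla F=0$ a.e. on $\bigcap_kK_k$;*

*(c) for every measurable $\chi:\mathbb R^n\to[0,1]$,*
$$
\int\chi|\nabla F|^2\pi\le\liminf_k\int\chi(x)(D_kf_k)^2w_k\,d\mu .
$$

The matching upper bound for a fixed region is elementary.

**Lemma 4.** *If $F\in H^1(\mathbb R^n)$ and $\nabla F=0$ a.e. on the safe region $K$, then $DF\to z\cdot\nabla F$ in $L^2(\mu)$ as $\sigma\to0$.*

## IV. GHOST SAMPLING WITH SMALL STEPS

### A. The limiting process

**Definition 5.** For compact $K$, let
$$
H_K=\Big\{F\in H^1_{\rm loc}(\mathbb R^n):\int(F^2+|\nabla F|^2)\pi<\infty,\ \ \nabla F=0\text{ a.e. on }K\Big\}.
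$$
The *short-circuited form* is $\mathcal E_K(F|_A)=\int|\nabla F|^2\pi$ for $F\in H_K$, and $+\infty$ on the rest of $L^2(A,\pi)$. Its spectral gap is $\lambda_K=\inf\mathcal E_K/\mathcal V_K$.

The restriction $F|_A$ determines $F$, because it determines $\nabla F$. The form is closed, by the Poincaré inequality on $B_{R+2}$. It is Markovian, and its domain contains $C_c^\infty(A)$. It therefore generates a symmetric Markov semigroup $(T_t)$ on $L^2(A,\pi)$.

If $K$ is a convex body, $H_K$ consists of the weighted Sobolev functions that are constant on $K$. The process is then the diffusion with generator $\Delta+\nabla\log\pi\cdot\nabla$, with $K$ darned to a single point at which it spends no time [CF12, CP18].

**Theorem 6.** *Let $K$ be any compact safe region, and let $\sigma\to0$.*

*(a) If $N_\sigma\sigma^2/2\to t>0$, then $P_{\sigma,K}^{N_\sigma}h\to T_th$ in $L^2(A,\pi)$ for every $h\in L^2(A,\pi)$.*

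*(b) If, in addition, $V=-\log\pi$ is $C^2$ with bounded Hessian and $|\nabla V(x)|\to\infty$ as $|x|\to\infty$, then $2\gamma(\sigma,K)/\sigma^2\to\lambda_K$.*

Iterating (a) gives convergence of the finite-dimensional distributions of the stationary chain.

### B. The cost of conditioning

If $K\subset K'$, then $H_{K'}\subset H_K$ and $\mathcal V_{K'}\le\mathcal V_K$. Hence
$$
\lambda_\emptyset\le\lambda_K\le\lambda_{K'}, \tag{3}
$$
which is a form of Rayleigh's monotonicity principle. The next two theorems transfer it to the chains themselves. They hold uniformly in the region and need no tail condition on $\pi$.

**Theorem 7.** *Fix $\varepsilon>0$ and a safe region $K_0$, possibly empty. There is $\sigma_0>0$ with the following property. For every $\sigma<\sigma_0$, every Borel set $K$ with $K_0\subset K\subset B_R$, and every $f\in L^2(K^c,\pi)$, there is $\tilde f\in L^2(K_0^c,\pi)$ such that*
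$$
\mathcal E_{\sigma,K_0}(\tilde f)\le(1+\varepsilon)\,\mathcal E_{\sigma,K}(f),\qquad 
\int_{K^c}(\tilde f-f)^2\pi\le\varepsilon\,\mathcal E_{\sigma,K}(f).
$$

Now let $h\in L^2(A,\pi)$ have conditional mean $\bar h$ and conditional variance $s^2$, given $A$. The asymptotic variance of an ergodic average over $N$ steps is the limit, in stationarity, of $N$ times its variance.

Let $v_{\rm gh}(h)$ be the asymptotic variance for $h$ under the ghost sampler. The naive alternative is to run unconditioned RWM and average $h$ over the violating states. The variance constant of this ratio estimator, denoted $v_{\rm un}(h)$, is $p^{-2}$ times the asymptotic variance for $(h-\bar h)\mathbf 1_A$ under $P_{\sigma,\emptyset}$. Either constant may be infinite.

**Theorem 8.** *Fix $\varepsilon>0$ and a safe region $K_0$. There is $\sigma_0>0$ such that, for all $\sigma<\sigma_0$ and all Borel sets $K$ with $K_0\subset K\subset B_R$:*

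*(a) $\gamma(\sigma,K)\ge(1-\varepsilon)\,\gamma(\sigma,K_0)$;*

*(b) $v_{\rm gh}(h)\le(1+\varepsilon)\,p\,v_{\rm un}(h)+\varepsilon\sigma^{-2}s^2$ for all $h\in L^2(A,\pi)$.*

*For fixed compact $K$ and fixed $h$, the last term in (b) can be omitted for all sufficiently small $\sigma$.*

Taking $K_0=\emptyset$ answers our question. Whenever unconditioned RWM has a positive gap for all small $\sigma$,
$$
\lim_{\sigma\to0}\ \inf_{K\subset B_R}\ \frac{\gamma(\sigma,K)}{\gamma(\sigma,\emptyset)}=1 .
$$
Part (b) does not require a gap. It applies, for example, to the correlated heavy-tailed density in the case study of [MVZ18].

## V. CASE STUDY: GAUSSIAN DISTURBANCES

Let $\pi$ and $q$ be standard Gaussian, with $n$ fixed. We compare the ghost sampler with two other chains for the conditioned target:

- *plain RWM*, which rejects proposals in $K$;
- the *coordinate ghost sampler*, which makes a Gaussian ghost step along a uniformly chosen coordinate axis.

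**Theorem 9.** *(a) Every convex body $K$ satisfies $\lambda_K\ge\max\{1,\frac12\log(1/p)\}$. Moreover, uniformly over convex bodies,*
$$
\lim_{\sigma\to0}\frac{\gamma(\sigma,K)}{\sigma^2}=\Big(\frac14+o(1)\Big)\log\frac1p\qquad\text{as }p\to0 .
$$

*(b) Let $K=[-a,a]^n$. The spectral gap $\gamma'$ of either of the other two chains satisfies*
$$
\limsup_{\sigma\to0}\frac{\gamma'}{\sigma^2}\le p^{1+o(1)}\qquad\text{as }a\to\infty.
$$

*(c) For fixed $\sigma$, we have $\gamma(\sigma,[-a,a]^n)\to0$ as $a\to\infty$.*

In the small-step limit, then, rarer violations are sampled faster, and to leading order the shape of the convex region is irrelevant. Plain RWM can instead slow down by a factor $p^{-1+o(1)}$.

The coordinate sampler shows that the ability to cross $K$ is not sufficient by itself: the available directions matter. Part (c) shows that the threshold $\sigma_0$ in Theorem 8 must depend on $R$.

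## VI. CONCLUSIONS

With small steps, the ghost sampler behaves like the unconditioned diffusion with the safe region short-circuited. It inherits the spectral gap of the unconditioned chain with asymptotically no loss, however irregular that region may be.

The threshold $\sigma_0$ is obtained by compactness. We have no explicit bound on its dependence on $R$, $\pi$ or the dimension, so the results do not prescribe a step size. Unbounded regions, such as the slabs arising from system frequency constraints in [MVZ18], are not covered. It would also be interesting to determine which sparse proposals, such as those perturbing the two ends of one transmission line, still produce a short circuit.

## APPENDIX

A *cutoff* is a smooth, compactly supported function with values in $[0,1]$. Norms are Lebesgue norms unless another measure is indicated. Constants $c,C>0$ never depend on $\sigma$ or $k$, and we assume $\sigma\le1$.

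By (2) and the positivity of $\pi$, for all $r,J$ and all safe regions,
$$
\int_{B_r\times B_J}(Df)^2\,d\mu\le C_{r,J}\,\mathcal E_{\sigma,K}(f). \tag{4}
$$

***Proof of Lemma 1:*** Multiplying $f$ and the $F_z$ by a cutoff equal to $1$ on a ball containing $E^c$ preserves the hypotheses. We may therefore assume that all these functions vanish outside a fixed ball. Extend $f$ by zero to $E^c$.

Each $F_z$ has a version that is absolutely continuous on almost every line parallel to $z$. By Fubini's theorem and the one-dimensional density theorem, $f$ has an approximate derivative in direction $z$ at almost every point of $E$. The set $S$ contains a basis of $\mathbb R^n$.

We now use Whitney's theorem ([Whi51, Theorem 1]; see also [Fed69, 3.1.4, 3.1.16]). It states that a measurable function with approximate partial derivatives almost everywhere on a bounded measurable set agrees there with a $C^1$ function, outside a subset of arbitrarily small measure. Apply it in the coordinates of our basis. Up to a null set, $E$ is a disjoint union of measurable sets $Q_1,Q_2,\dots$ such that $f=h_i$ on $Q_i$, with $h_i\in C^1(\mathbb R^n)$.

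Define $v=\nabla h_i$ on $Q_i$ and $v=0$ on $E^c$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this to $F_z-h_i$ along lines gives
$$
z\cdot\nabla F_z=z\cdot v\quad\text{a.e. in }\mathbb R^n,\qquad\text{for every }z\in S.
$$
In particular, $v$ is square integrable with compact support, so its Fourier transform is real analytic. For all $\xi\in\mathbb R^n$ and $z\in S$,
$$
i(z\cdot\xi)\,\hat F_z(\xi)=z\cdot\hat v(\xi). \tag{5}
$$

Fix $\eta\in\mathbb R^n$. By (5), the real analytic function
$$
z\mapsto z\cdot\hat v\big(|z|^2\eta-(z\cdot\eta)z\big)
$$
vanishes on $S$, and hence everywhere. Thus $z\cdot\hat v(\xi)=0$ whenever $z\perp\xi$. It follows that $\hat v(\xi)=i\xi\,b(\xi)$ for $\xi\ne0$, with $b$ scalar.

By (5), $\hat F_z=b$ off the hyperplane $z^\perp$. So all the $F_z$ equal one function $F$, and $\nabla F=v$. ∎

***Proof of Lemma 2:*** We may assume $r\ge R+2$. Choose an integer $N$ with $T=N\sigma\in[2r/\delta,\,2r/\delta+1]$. By (2), for $x\in B_r$ and $|z|<\delta$, the orbit $\Phi^z_sx$ stays in $B_{3r+1}$ for $0\le s\le T$. Telescoping over $N$ steps and using measure preservation gives
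$$
\int_{A\cap B_r}\big(f(\Phi^z_Tx)-f(x)\big)^2dx\le T^2\int_{B_{3r+1}}Df(x,z)^2\,dx.
$$
Integrate over $z\in B_\delta$, use (4), and write $Tz=s\varphi$ with $|\varphi|=1$. This yields
$$
\int_{A\cap B_r}\int_{\mathbb S^{n-1}}\int_0^{2r}\big(f(\Phi^\varphi_sx)-f(x)\big)^2s^{n-1}\,ds\,d\varphi\,dx\le C\mathcal E_{\sigma,K}(f).
$$

Substitute $s=l(t)$ and keep only those $t$ for which $y=x+t\varphi\in W$. For these, $l(t)\le t<2r$. If the segment $[x,y]$ misses $B_R$, then $l(t)=t$. Otherwise $l(t)\ge1$ and $t\le l(t)+2R$. In both cases $l(t)\ge t/(1+2R)$, so
$$
\int_{A\cap B_r}\int_W(f(y)-f(x))^2\,dy\,dx\le C\mathcal E_{\sigma,K}(f).
$$
Jensen's inequality in $y$ completes the proof. ∎

***Proof of Lemma 3:*** Write $g_k=D_kf_k$. For $r\ge R$ and $J>1$, put $Z_J=\{1/J<|z|<J\}$ and $\Omega=B_r\times Z_J$. By (4), $g_k$ is bounded in $L^2(\Omega,\mu)$. By Lemma 2, $\mathbf 1_{A_k}f_k$ is bounded in $L^2$ on every ball. Let $\zeta$ be a cutoff equal to $1$ on $B_{r+1}$ and supported in $B_{r+2}$.

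*Step 1: an extension for each direction.* For $x\in\mathbb R^n$, including $x\in K_k$, set
$$
G_k(x,z)=\int_0^1f_k(\Phi^z_{t\sigma_k}x)\,dt .
$$
On a fixed line put $u(s)=f_k(x+\tau(s)z)$. By (1),
$$
G_k(x+tz,z)=\sigma_k^{-1}\int_{l(t)}^{l(t)+\sigma_k}u(s)\,ds.
$$
Since $l$ is monotone and Lipschitz, this is locally absolutely continuous in $t$ on almost every line. Differentiation gives
$$
z\cdot\nabla_xG_k=g_k. \tag{6}
$$

We claim that, for every $r$ and $J$,
$$
\mathbf 1_{A_k}(G_k-f_k)\to0\quad\text{in }L^2(\Omega,\mu). \tag{7}
$$
Put $m(z)=\|(\zeta f_k)\circ\Phi^z_{\sigma_k}-\zeta f_k\|_{L^2(A_k)}$. For $|z|<\delta$, the product rule and (2) give
$$
m(z)\le\sigma_k\|g_k(\cdot,z)\|_{L^2(B_{r+3})}+C\sigma_k\|f_k\|_{L^2(A_k\cap B_{r+3})}.
$$
For unit vectors $\varphi$ define $a(\varphi)^2=\int_{\delta/3}^\delta m(t\varphi)^2dt$. The last bound implies $\int_{\mathbb S^{n-1}}a^2\le C\sigma_k^2$.

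By the group property, $t\mapsto m(t\varphi)$ is even and subadditive. For $0\le s\le\delta/3$, average the inequality $m(s\varphi)\le m((s+t)\varphi)+m(t\varphi)$ over $t\in[\delta/3,2\delta/3]$. This gives $m(s\varphi)\le Ca(\varphi)$, and subadditivity extends the bound to $0\le s\le J$.

Once $\sigma_kJ\le1$, Minkowski's inequality yields
$$
\|G_k(\cdot,z)-f_k\|_{L^2(A_k\cap B_r)}\le\int_0^1m(tz)\,dt\le Ca(z/|z|),\qquad z\in Z_J.
$$
Since $q$ is bounded, (7) follows.

*Step 2: velocity averaging.* By (6),
$$
z\cdot\nabla_x(\zeta G_k)=\zeta g_k+G_k\,z\cdot\nabla\zeta .
$$
The right side is bounded in $L^2(\mathbb R^n\times Z_J,\mu)$, by (7) and because $\nabla\zeta=0$ on $K_k$. Integrating along lines from outside the support of $\zeta$ shows that $\zeta G_k$ is bounded in the same space.

For bounded $\psi$ supported in $Z_J$, write $\langle G\rangle_\psi=\int G(\cdot,z)\psi(z)q(z)\,dz$. Taking Fourier transforms in $x$ and using Cauchy–Schwarz,
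$$
\big|\widehat{\langle\zeta G_k\rangle_\psi}(\xi)\big|^2\le\int\frac{\psi^2q\,dz}{1+(z\cdot\xi)^2}\ \int_{Z_J}\big(1+(z\cdot\xi)^2\big)\big|\widehat{\zeta G_k}(\xi,z)\big|^2q\,dz .
$$
The first factor is at most $C/(1+|\xi|)$. So $\langle\zeta G_k\rangle_\psi$ is bounded in $H^{1/2}$ with fixed compact support, and is therefore precompact in $L^2$.

Pass to a diagonal subsequence along which $G_k\rightharpoonup G$ and $g_k\rightharpoonup g$ in every $L^2(\Omega,\mu)$, and $\mathbf 1_{A_k}\to\rho$ weak-$*$ in $L^\infty$. Then $z\cdot\nabla_xG=g$. Also $\langle G_k\rangle_\psi\to\langle G\rangle_\psi$ strongly in $L^2_{\rm loc}$. With $c_\psi=\int\psi q$, (7) gives
$$
\mathbf 1_{A_k}\big(\langle G\rangle_\psi-c_\psi f_k\big)\to0\quad\text{in }L^2_{\rm loc}. \tag{8}
$$

*Step 3: the extensions agree.* Fix $\psi_0$ with $c_{\psi_0}=1$, and set $F=\langle G\rangle_{\psi_0}$. Then (8) proves (a). It also gives, for every $\psi$ and $r$,
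$$
\int_{B_r}\rho\,\big(\langle G\rangle_\psi-c_\psi F\big)^2=\lim_k\int_{B_r\cap A_k}\big(\langle G\rangle_\psi-c_\psi F\big)^2=0.
$$
Let $E=\{\rho>0\}$, which we may take to contain $B_R^c$. Letting $\psi$ run through a countable dense family shows that $G(x,z)=F(x)$ for $\mu$-almost every $(x,z)$ with $x\in E$.

On the other hand, $|A_k\setminus E|\to\int_{E^c}\rho=0$, and $g_k$ vanishes for $x\notin A_k$. By Cauchy–Schwarz, $g_k\to0$ in $L^1(E^c\times Z_J,\mu)$. Hence $g=0$ for $x\in E^c$.

So, for $q$-almost every $z$, the function $F_z=G(\cdot,z)$ satisfies the hypotheses of Lemma 1. These functions therefore coincide, and their common value is their average $F$. Thus $F\in H^1_{\rm loc}$, $g=z\cdot\nabla F$, and $\nabla F=0$ a.e. on $E^c$. Since $\rho=0$ a.e. on $\bigcap_kK_k$, (b) follows.

*Step 4: the Metropolis weight.* Fix $z\in Z_J$, and take $k$ so large that $d=\sigma_k|z|\le1$. Parametrise a line parallel to $z$ by arclength. Its points in $A_k\cap B_r$ correspond to an interval $(\alpha,\beta)$ of values of $l$. As $\tau$ is increasing,
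$$
\int_\alpha^\beta\big(\tau(s+d)-\tau(s)\big)ds=\int_\beta^{\beta+d}\tau-\int_\alpha^{\alpha+d}\tau\le d(2r+1).
$$
Integrating over lines and over $z$ gives
$$
\int_\Omega\mathbf 1_{A_k}(x)\,|\Phi^z_{\sigma_k}x-x|\,d\mu\le C\sigma_k.
$$
By continuity of $\pi$, the bounded functions $\mathbf 1_{A_k}(\sqrt{w_k}-\sqrt\pi)$ tend to zero in measure on $\Omega$. Hence $g_k\sqrt{\chi w_k}\rightharpoonup(z\cdot\nabla F)\sqrt{\chi\pi}$ in $L^2(\Omega,\mu)$.

Use weak lower semicontinuity of the norm and let $r,J\to\infty$. Since $q$ has identity covariance, this proves (c). ∎

***Proof of Lemma 4:*** Fix $z\neq0$. On almost every line parallel to $z$, the function $F$ is absolutely continuous and its derivative vanishes a.e. on $K$. The substitution $s=l(t)$ therefore gives
$$
DF(x,z)=\frac1\sigma\int_0^\sigma(z\cdot\nabla F)(\Phi^z_sx)\,ds\qquad\text{for a.e. }x\in A.
$$
By (1), composition with $\Phi^z_s$ is a strongly continuous unitary group on $L^2(A)$. So $DF(\cdot,z)\to z\cdot\nabla F$ in $L^2$, with norm at most $|z|\,\|\nabla F\|_2$. Dominated convergence in $z$ finishes the proof. ∎

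***Proof of Theorem 6:*** (a) Mosco's theorem [Mos94, Theorem 2.4.1, Corollary 2.6.1] applies to densely defined closed forms. It gives strong convergence of the resolvents and semigroups, provided that for every sequence $\sigma_k\to0$:

1. $f_k\rightharpoonup f$ in $L^2(A,\pi)$ implies $\mathcal E_K(f)\le\liminf\mathcal E_{\sigma_k,K}(f_k)$;
2. each $f$ is the strong limit of some $f_k$ with $\limsup\mathcal E_{\sigma_k,K}(f_k)\le\mathcal E_K(f)$.

The first condition follows from Lemma 3, applied along a subsequence attaining the lower limit, with $K_k=K$ and $\chi=1$.

For compactly supported $F\in H_K$, the second holds with $f_k=F|_A$, by Lemma 4 and the bound $w\le\pi(x)\le\|\pi\|_\infty$. Multiplication by dilated cutoffs approximates every element of $H_K$, in norm and energy, by such functions. A diagonal argument gives the second condition in general.

Write $\mathcal L_\sigma=2\sigma^{-2}(I-P_{\sigma,K})$ and $T_t=e^{-t\mathcal L}$. Then $P_{\sigma,K}^{N_\sigma}-e^{-t\mathcal L_\sigma}=\phi_\sigma(\mathcal L_\sigma)$, where
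$$
\phi_\sigma(\lambda)=(1-\sigma^2\lambda/2)^{N_\sigma}-e^{-t\lambda}.
$$
On $[0,4/\sigma^2]$ we have $|\phi_\sigma|\le2$, and $\phi_\sigma(\lambda)/(1+\lambda)\to0$ uniformly. By resolvent convergence, $\phi_\sigma(\mathcal L_\sigma)\to0$ strongly on the dense range of $(I+\mathcal L)^{-1}$, and hence everywhere. This proves (a).

(b) The second condition above gives $\limsup2\gamma(\sigma,K)/\sigma^2\le\lambda_K<\infty$. For the converse, take $\sigma_k\to0$ and functions $f_k$ with
$$
\int_Af_k\pi=0,\qquad\int_Af_k^2\pi=1,\qquad \mathcal E_{\sigma_k,K}(f_k)\to\liminf_{\sigma\to0}2\gamma(\sigma,K)/\sigma^2.
$$
We show that no mass escapes to infinity. Let $u_k=(1-\chi)f_k$, extended by zero, where the cutoff $\chi$ equals $1$ on $B_{R+1}$.

The energies $\mathcal E_{\sigma_k,\emptyset}(u_k)$ are bounded. Indeed, steps with $\sigma_k|z|\ge1$ contribute at most $4\sigma_k^{-2}\mathbb P(\sigma_k|Z|\ge1)\le4n$. A shorter step can change $u_k$ only if it misses $\overline{B_R}$. It is then also a ghost step, and $|Du_k|\le|Df_k|+C|z||f_k(x)|$.

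We use the drift function $e^{V/2}$, as in [RT96]. With $\Delta=V(y)-V(x)$,
$$
(u(y)-u(x))^2\ge u(x)^2(1-e^{\Delta/2})+u(y)^2(1-e^{-\Delta/2}).
$$
Put $\kappa(a)=\min(1,e^{-a})(1-e^{a/2})$. By reversibility,
$$
\mathcal E_{\sigma,\emptyset}(u)\ge\frac2{\sigma^2}\int u(x)^2\,\mathbb E\,\kappa\big(V(x+\sigma Z)-V(x)\big)\,\pi(x)\,dx .
$$
The function $\kappa$ is bounded and Lipschitz, and $\kappa(a)+\kappa(-a)=(1-e^{-|a|/2})^2$. By Taylor's theorem and the symmetry of $Z$, the expectation is at least
$$
\tfrac12\mathbb E\big(1-e^{-\sigma|Z\cdot\nabla V(x)|/2}\big)^2-C\sigma^2\ \ge\ c\min(\sigma^2|\nabla V(x)|^2,1)-C\sigma^2.
$$
Therefore $\int u_k^2\min(|\nabla V|^2,\sigma_k^{-2})\,\pi\le C$, and so
$$
\lim_{r\to\infty}\limsup_k\int_{|x|>r}f_k^2\pi=0.
$$
The convergence in Lemma 3(a) thus holds in $L^2(A,\pi)$. The limit $F\in H_K$ has $\mathcal V_K(F)=1$, and Lemma 3(c) gives $\lambda_K\le\lim_k\mathcal E_{\sigma_k,K}(f_k)$. ∎

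***Proof of Theorem 7:*** Suppose the statement fails for some $\varepsilon$, along $\sigma_k\to0$, $K_k$ and $f_k$. By Lemma 2, a function of zero energy is constant, and for constants the statement is trivial. We may therefore normalise so that $\mathcal E_k(f_k)=1$ and $(f_k)_W=0$.

Pass to the subsequence and the limit $F$ of Lemma 3. Then $\nabla F=0$ a.e. on $K_0$. Let $\chi$ be a cutoff equal to $1$ on $B_{R+1}$ and supported in $B_{R+2}$. Extend $f_k$ by zero to $K_k$, and set
$$
\tilde f_k=\chi F+(1-\chi)f_k .
$$
Lemma 3(a) gives $\int_{A_k}(\tilde f_k-f_k)^2\pi\to0$. To reach a contradiction it suffices to prove
$$
\limsup_k\mathcal E_{\sigma_k,K_0}(\tilde f_k)\le1. \tag{9}
$$

Let $y=y(x,z)$, $D^0_k$ and $w^0_k$ be the proposal, difference quotient and weight for $(\sigma_k,K_0)$. Call $(x,z)\in K_0^c\times\mathbb R^n$ *bad* if $\sigma_k|z|\ge1$ and the segment $[x,y]$ meets $B_{R+2}$. Otherwise call it *good*.

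*Good pairs.* Let $\bar F$ be $F$ times a cutoff equal to $1$ on $B_{R+3}$. If a good pair has an endpoint outside $B_{R+1}$, its segment misses $\overline{B_R}$. In that case $y=x+\sigma_kz$, and $y$ is also the proposal for $K_k$. Hence, on good pairs,
$$
D^0_k\tilde f_k=\chi(x)D^0_k\bar F+(1-\chi(x))D_kf_k+\frac{\chi(y)-\chi(x)}{\sigma_k}(F-f_k)(y), \tag{10}
$$
and $w^0_k=w_k$ wherever $\chi(x)<1$.

The last term of (10) vanishes unless $y=x+\sigma_kz\in B_{R+3}\setminus B_R$. Its squared norm for $w^0_k\,d\mu$ is thus at most $C\|F-f_k\|^2_{L^2(B_{R+3}\setminus B_R)}$, which tends to zero.

By convexity, the squared norm of the sum of the first two terms is at most
$$
\int\chi\,(D^0_k\bar F)^2\pi(x)\,d\mu+1-\int\chi\,(D_kf_k)^2w_k\,d\mu .
$$
By Lemma 4, the first integral tends to $\int\chi|\nabla F|^2\pi$. By Lemma 3(c), the lower limit of the second is at least this number. The good pairs therefore contribute at most $1+o(1)$.

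*Bad pairs.* If $q$ has bounded support, the bad pairs are $\mu$-null for large $k$. So let $q$ be Gaussian, and put
$$
d=d(x)=|x|-R-2,\qquad\beta_k(x)=\mathbb P\big(\sigma_k|Z|\ge\max(1,d)\big).
$$
The bad set is invariant under $(x,z)\mapsto(y,-z)$. Its contribution is therefore at most
$$
4\sigma_k^{-2}\int\tilde f_k^2\,\beta_k\,\pi . \tag{11}
$$
We have $\sigma_k^{-2}\|\beta_k\|_\infty\to0$, so the part of (11) over $B_{R+6}$ tends to zero by Lemma 2.

For $|x|\ge R+6$ we have $\tilde f_k(x)=f_k(x)$. Let $U_x$ be the unit ball centred at $(R+4)x/|x|$. By Lemma 2,
$$
f_k(x)^2\le C\int_{U_x}(f_k(x)-f_k(x'))^2dx'+C.
$$
For $x'\in U_x$, the segment $[x,x']$ misses $\overline{B_R}$ and has length at most $d-1$. Also $\pi(x)\le C\min(\pi(x),\pi(x'))$, because $\pi$ is bounded above, and bounded away from zero on $B_{R+5}$. The Gaussian tail bound gives
$$
\beta_k(x)\le C(d/\sigma_k)^ne^{-d^2/(2\sigma_k^2)}\le\eta_k\,\sigma_k^{-n}q\Big(\frac{x'-x}{\sigma_k}\Big),
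$$
where $\eta_k=C\sup_{d\ge4}d^ne^{-(2d-1)/(2\sigma_k^2)}\to0$.

The remaining part of (11) is thus at most $C\eta_k\mathcal E_k(f_k)+C\sigma_k^{-2}\|\beta_k\|_\infty$, which tends to zero. This proves (9). ∎

***Proof of Theorem 8:*** (a) Put $\Lambda=2\gamma(\sigma,K_0)/\sigma^2$. Testing with a fixed cutoff equal to $1$ on $B_R$, and using (2), gives $\Lambda\le C$. Apply Theorem 7 with a parameter $\eta$ in place of $\varepsilon$. For every $f$,
$$
\sqrt{\Lambda\mathcal V_K(f)}\le\sqrt{\Lambda\mathcal V_{K_0}(\tilde f)}+\sqrt{C\eta\,\mathcal E_{\sigma,K}(f)}\le\big(\sqrt{1+\eta}+\sqrt{C\eta}\big)\sqrt{\mathcal E_{\sigma,K}(f)} .
$$
Taking $\eta$ small proves (a).

(b) We may assume $\bar h=0$. For a reversible kernel $P$ and a centred function $h$, the spectral theorem gives the asymptotic variance as
$$
2\sup_f\frac{\langle h,f\rangle^2}{\langle f,(I-P)f\rangle}-\langle h,h\rangle,
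$$
with inner products taken under the stationary law; see [KV86]. For $K'\in\{\emptyset,K\}$ put $\Gamma_{K'}=\sup_f(\int_Ahf\pi)^2/\mathcal E_{\sigma,K'}(f)$. Then
$$
v_{\rm gh}(h)+s^2=\frac{4\Gamma_K}{p\sigma^2},\qquad p\,v_{\rm un}(h)+s^2=\frac{4\Gamma_\emptyset}{p\sigma^2}. \tag{12}
$$
Theorem 7, with the empty set in place of $K_0$, and Cauchy–Schwarz give
$$
\sqrt{\Gamma_K}\le\sqrt{(1+\eta)\Gamma_\emptyset}+\sqrt{\eta ps^2}.
$$
Consequently
$$
\Gamma_K\le(1+\sqrt\eta)(1+\eta)\Gamma_\emptyset+(\eta+\sqrt\eta)\,ps^2 .
$$
Substituting in (12) and taking $\eta$ small proves (b).

Finally, fix compact $K$ and $h\ne0$. Choose $f\in C_c^\infty(A)$ with $\int_A hf\pi\ne0$. Its energy stays bounded by Lemma 4, so (12) gives $v_{\rm gh}(h)\ge c\sigma^{-2}$ for small $\sigma$. Apply (b) with a smaller $\varepsilon$. If $v_{\rm un}(h)$ is finite, the last term can then be absorbed into the left side. If it is infinite, there is nothing to prove. ∎

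***Proof of Theorem 9:*** (a) The Gaussian Poincaré inequality and (3) give $\lambda_K\ge1$.

A nonconstant $F\in H_K$ is constant on $K$. Subtract that constant and rescale, so that $F=0$ on $K$ and $\int F^2\pi=1$. Then $\mathcal V_K(F)\le1$. Jensen's inequality and the Gaussian logarithmic Sobolev inequality [Gro75] give, respectively,
$$
\log(1/p)\le\int F^2\log F^2\,\pi\le2\int|\nabla F|^2\pi .
$$
Hence $\lambda_K\ge\frac12\log(1/p)$.

For $p<1/2$, the origin is interior to $K$. Let $r$ be its distance to $\partial K$. After a rotation, $\{x_1>r\}\subset A\subset B_r^c$. So $r\to\infty$ and $\log(1/p)\sim r^2/2$ as $p\to0$, uniformly in $K$.

Fix a nonzero $\phi\in C_c^\infty(0,1)$, and take $F=x_2\,e^{x_1^2/4}\phi(x_1-r)\in H_K$. This function has mean zero, so
$$
\lambda_K\le1+\frac{\int_0^1\big(\phi'(t)+\frac{r+t}2\phi(t)\big)^2dt}{\int_0^1\phi(t)^2dt}=\frac{r^2}4+O(r).
$$
Thus $\lambda_K\sim\frac12\log(1/p)$, and Theorem 6(b) completes the proof.

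(b) Let $b(x)=|x_1|-\max_{j\ge2}|x_j|$, and let $f$ be $b$ truncated to $[-1,1]$. On $U=\{x\in A:|b(x)|\le2\}$, two coordinates have modulus at least $a-2$. Since $p=e^{-(1+o(1))a^2/2}$, this gives $\pi(U)\le p^{2+o(1)}$.

By symmetry, $\pi(A\cap\{b>0\})=p/n$. So $\mathcal V_K(f)\ge cp$ for large $a$.

In either chain, an accepted step changes $(|x_1|,\dots,|x_n|)$ by at most $\sigma|z|$, and hence changes $b$ by at most $\sqrt2\sigma|z|$. From $x\in A\setminus U$, it changes $f$ only if $\sqrt2\sigma|z|\ge1$. The rescaled energy of $f$ therefore has upper limit at most $2n\,\pi(U)$ as $\sigma\to0$. Dividing by $\mathcal V_K(f)$ proves (b).

(c) The layer $Y=\{a<\|x\|_\infty\le a+a^{-1/2}\}$ has conditional probability tending to $1$ as $a\to\infty$.

The function $t\mapsto\|x+tz\|_\infty$ is convex, with slopes of modulus at least $\min_j|z_j|$. If a ghost step starts and ends in $Y$, convexity forces the part of its segment outside $K$ to lie in $Y$. This requires $\sigma\le2a^{-1/2}/\min_j|z_j|$, an event whose $q$-probability tends to zero.

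The probability that the stationary chain moves therefore tends to zero. Testing the gap with $\operatorname{sign}(x_1)$ proves (c). ∎
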